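# Optimal Sieves for Toda's Reduction Modulo $q$

Claude

*Autonomous unpublished manuscript*

## Abstract

Toda's reduction modulo $q$ relies on a *sieve*: a random constraint, drawn without looking at the formula, that only removes solutions and should leave a number of them that is not divisible by $q$. The natural ceiling on its success probability is $1-1/q$. Fried and Yaron showed that this ceiling is missed for every $q\ge3$, with a failure probability of at least about $2/q$ for large $q$.

We show that the truth is of a different order. Over $n$ variables with $2^n\ge q+\sqrt{2q}$, the optimal worst-case failure probability is $1/\sqrt{2q}$, up to an additive $1/q$. We then determine when the ceiling can be reached by sieves of unrestricted size. For large $q$, a sieve can attain it on all formulas with at least $m$ solutions, for every $n$, exactly when $m$ exceeds a threshold of order $q^{1/3}$. For every $q$, adding one unsieved copy of the formula also restores the ceiling. For fixed $q$, our sieves have circuits with $O(n)$ gates, at an arbitrarily small constant loss in probability.

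## 1 Introduction

The first half of Toda's theorem [Tod91] replaces the quantifiers of a quantified Boolean formula by a single question about the parity of a model count. Toda and Ogiwara [TO92] and Tarui [Tar93] showed that parity can be replaced by counting modulo any $q\ge2$. The random ingredient is a sieve. One conjoins a satisfiable formula $F$ with a random hash function $h$, in the hope that the number of solutions of $F\land h$ is nonzero modulo $q$. The probability that this fails determines how many times the formula must be repeated.

Fried and Yaron [FY25] studied the reduction as a concrete algorithm, and asked how good a sieve can be. For $q=2$ they proved that the optimal success probability tends to $1/2$ as the number of variables grows. For $q\ge3$ they proved that the analogous value $1-1/q$ is unattainable. Specifically, for $q\ge4$ and at least $q+1$ assignments, every sieve fails on some formula with probability at least $(2q+2)/(q^2+5q+2)$. This is less than $2/q$, and leaves the order of the optimum open. Their comparison of the different moduli therefore uses the ceiling as an optimistic estimate.

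In this work we find the optimum, including its leading constant. The obstruction is a conflict between two kinds of formulas. Those with one solution force the sieve to remove very little. Those with slightly more than $q$ solutions force the number of removed solutions to be spread over many values. The two demands balance at $1/\sqrt{2q}$.

### 1.1 Contributions

1. We determine the optimal failure probability of a sieve modulo $q$ up to an additive $1/q$ (Section 4).
2. We determine its order on formulas with at least $m$ solutions, and show that for large $q$ it becomes exactly $1/q$ at $m=\Theta(q^{1/3})$ (Section 5).
3. We give two small changes to the reduction under which the ceiling is attained on every formula (Section 6).
4. For fixed $q$, we approximate our sieves by circuits of linear size (Section 7).

### 1.2 Organization

Section 2 describes the results and Section 3 gives preliminaries. Sections 4 to 7 follow the list above, and we conclude in Section 8. Three computations are deferred to the appendix.

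## 2 Summary of Results

Let $\delta(q,m)$ be the least worst-case failure probability of a sieve modulo $q$ on formulas with at least $m$ solutions, in the limit of many variables. The modulus may be prime or composite. Sieves do not inspect the formula, and their size is unrestricted until Section 7.

**Theorem** (Consequence of Theorem 4.1). For every $q\ge2$ we have $|\delta(q,1)-1/\sqrt{2q}|\le 1/q$.

The lower bound uses formulas with a single solution, so we next ask how many solutions it takes to remove the obstruction. About $\log q$ solutions already bring the failure probability down to $O(1/q)$. Reaching the ceiling itself takes far more.

**Theorem** (Informal version of Theorem 5.2). For large $q$, the least $m$ with $\delta(q,m)=1/q$ is $\Theta(q^{1/3})$.

In the reduction, the barrier asymptotically doubles the number of independent repetitions, compared with what the ceiling suggests. This loss can be avoided.

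**Theorem** (Informal version of Theorem 6.1). For every $q\ge2$ there is a sieve such that, on every satisfiable formula, the unsieved formula and $k$ independently sieved copies all fail with probability at most $q^{-k}$.

Table 1 collects the results.

| Setting | Failure probability achieved | Lower bound |
|---|---|---|
| All satisfiable formulas | $1/\sqrt{2q}+1/q$ | $1/(\sqrt{2q}+2)$ |
| At least $m$ solutions | $2q^{-m/(m+1)}$ | $q^{-m/(m+1)}/20$ |
| At least $11q^{1/3}$ solutions, $q$ large | $1/q$ | $1/q$ |
| $k$ jointly drawn hash functions | $q^{-(k-1)}$ | $q^{-k}$ |
| Modular addition of $O(1)$ jointly drawn hash functions, $q$ divisible by $4$ | $1/q$ | $1/q$ |

*Table 1: Sieving modulo $q$, in the limit of many variables.*

## 3 Preliminaries

**Sieves.** Let $U$ be the set of assignments, of size $N=2^n$. We identify a formula with its solution set $S\subseteq U$. As in [FY25], a *sieve* is a distribution over functions $h:U\to\{0,1\}$. A point $x$ is *kept* if $h(x)=1$ and *removed* otherwise. The function $h$ *fails* on $S$ if $\sum_{x\in S}h(x)\equiv0\pmod q$. For $N\ge m\ge1$ put
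$$\delta_N(q,m)=\min_{\text{sieves}}\ \max_{|S|\ge m}\ \Pr[h\text{ fails on }S].$$
A sieve can be restricted to a smaller universe, so this quantity is nondecreasing in $N$. Its limit is $\delta(q,m)$. Congruences are modulo $q$ unless stated otherwise.

**The ceiling.** The following lemma gives $\delta(q,m)\ge1/q$. It also covers the more general constructions of Section 6.

**Lemma 3.1.** Let $h$ be a random function from $U$ to a finite abelian group $\Gamma$. Some $S$ with $|S|\ge m$ satisfies $\Pr[\sum_{x\in S}h(x)=0]\ge1/|\Gamma|-2m/N$.

*Proof.* Order $U$. The nonempty intervals correspond to pairs among the $N+1$ prefix sums of $h$, and an interval sums to zero when the two prefix sums agree. By Cauchy–Schwarz, for every $h$ this holds for a fraction at least $1/|\Gamma|-1/N$ of the intervals. Those shorter than $m$ form a fraction at most $2(m-1)/N$. Discard them and average over $h$. ∎

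**Coin sieves.** A *coin sieve* draws $p\in[0,1]$ from some distribution, and then keeps each point independently with probability $p$. On a set of size $s$ it fails with probability
$$u_s=\mathbb E\,b_s(p),\qquad\text{where }b_s(p)=\Pr[\mathrm{Bin}(s,p)\equiv0].$$
The standard argument behind de Finetti's theorem (see [DF80]) shows that these sieves suffice.

**Lemma 3.2.** $\delta(q,m)$ is the minimum of $\sup_{s\ge m}u_s$ over all coin sieves.

*Proof.* A coin sieve is a sieve for every $N$, which gives one inequality. For the other, take an optimal sieve on $N$ points, and let $p_N$ be the fraction of points that it keeps. Sampling $s$ points with and without replacement differ by at most $s^2/N$ in total variation. Hence $\mathbb E\,b_s(p_N)\le\delta(q,m)+s^2/N$ for $m\le s\le N$. A subsequence of the $p_N$ converges in distribution to some $p$. Each $b_s$ is continuous, so $\mathbb E\,b_s(p)\le\delta(q,m)$ for all $s\ge m$. ∎

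**Roots of unity.** Sums over $z$ range over the $q$-th roots of unity other than $1$. For an integer random variable $V$,
$$q\Pr[V\equiv0]=1+\sum_z\mathbb E\,z^V.\tag{1}$$
Write $z=e^{2i\theta}$, where $\theta=\pi j/q$ and $0<j<q$. Then
$$|1-z|=2\sin\theta\ge\frac{4\min(j,q-j)}q,\qquad\frac1{1-z}=\frac{1+i\cot\theta}2.$$
Together with the identity $\sum_j\cot^2(\pi j/q)=(q-1)(q-2)/3$, these give, for each fixed $a>1$,
$$\sum_z|1-z|^{-a}=\Theta(q^a),\qquad\sum_z(1-z)^{-3}=-\frac{(q-1)(q-3)}8.\tag{2}$$
The real parts of $(1-z)^{-4}$ and $z(1-z)^{-4}$ are $|1-z|^{-4}\cos4\theta$ and $|1-z|^{-4}\cos2\theta$. Both cosines are $1-O(|1-z|^2)$. Therefore
$$\sum_z\frac{z^e}{(1-z)^4}=(1-O(q^{-2}))\sum_z|1-z|^{-4}\qquad\text{for }e\in\{0,1\}.\tag{3}$$

Finally, let $\Lambda$ have the Gamma distribution of shape $a$ and scale $1$, and let $V$ be Poisson with mean $t\Lambda$. Then, with the principal branch of the power,
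$$\mathbb E\,z^V=(1+t(1-z))^{-a}.\tag{4}$$

## 4 A Barrier at the Square Root

**Related work.** Valiant and Vazirani [VV86] leave exactly one solution with probability $\Omega(1/n)$, which serves every modulus. Constant success probabilities for parity follow from [NN93, NRS95]. Thorup [Tho14] gives a very simple sampler with constant success probability for sums in any commutative monoid. The limits of procedures that may inspect the formula are studied in [DKMW13, BD26], and we do not treat that setting. Optimizing a biased coin against symmetric instances goes back at least to Lieberherr and Specker [LS81]. The closest result to ours is the barrier of [FY25, Section 9], which averages over sets of sizes $1$, $q$ and $q+1$. Our lower bound extends their averaging argument to a window of about $\sqrt{2q}$ sizes.

**Theorem 4.1.** Let $q\ge2$ and $N\ge q+\sqrt{2q}$. Then
$$\frac1{\sqrt{2q}+2}\ \le\ \delta_N(q,1)\ \le\ \frac1{\sqrt{2q}}+\frac1q.$$

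### 4.1 The Lower Bound

**Lemma 4.2.** For every integer $r\ge1$ with $N\ge q+r-1$,
$$\delta_N(q,1)\ge\frac r{q+r-1+r(r+1)/2}.$$

*Proof.* Fix distinct points $x_1,\dots,x_{q+r-1}$, and let $S_j=\{x_1,\dots,x_{q+j}\}$ for $0\le j<r$. Let $Z$ be the number of these points that $h$ removes, which is the number of their singletons on which $h$ fails. We claim that every $h$ satisfies
$$Z+\sum_{j=0}^{r-1}(r-j)\,\mathbf 1[h\text{ fails on }S_j]\ \ge\ r.$$
This is clear if $Z\ge r$. Otherwise at least $q$ of the points are kept, and the $q$-th kept point is $x_{q+j}$ for some $j\le Z$. Then $h$ keeps exactly $q$ points of $S_j$, so the left side is at least $Z+r-j\ge r$.

The left side is a combination of failure indicators, of total weight $q+r-1+r(r+1)/2$. Taking expectations proves the lemma. ∎

With $r=\lceil\sqrt{2q}\,\rceil$, the reciprocal of this bound is
$$\frac{q-1}r+1+\frac{r+1}2\le\sqrt{2q}+2.$$
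This is the lower bound of Theorem 4.1. Already $r=3$ gives $3/(q+8)$, which improves on [FY25] for every $q\ge6$.

### 4.2 The Construction

**Lemma 4.3.** Let $0<T\le1$, and consider the coin sieve in which the removal probability $\tau=1-p$ is uniform on $[0,T]$. Then
$$u_s=\frac{T^s}{s+1}\quad\text{for }s<q,\qquad u_s\le\frac1{qT}+\frac1q\quad\text{for }s\ge q.$$

*Proof.* A set of size $s<q$ fails exactly when all its points are removed, which has probability $\mathbb E\,\tau^s=T^s/(s+1)$.

For any $s$, the probability that exactly $j$ points are removed is
$$\pi_j=\frac1T\int_0^T\binom sj\tau^j(1-\tau)^{s-j}\,d\tau=\frac{\Pr[\mathrm{Bin}(s+1,T)>j]}{T(s+1)}.$$
This is nonincreasing in $j$. The failing values are $j=a,a+q,a+2q,\dots$, where $a=s\bmod q$. The first has probability at most $1/(T(s+1))$. Each later $\pi_j$ is at most the average of $\pi_{j-q+1},\dots,\pi_j$, so together they contribute at most $1/q$. ∎

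Taking $T=\sqrt{2/q}$ gives $T/2=1/(qT)=1/\sqrt{2q}$. This completes the proof of Theorem 4.1.

## 5 Formulas with Many Solutions

The same balance gives the order of $\delta(q,m)$ for every $m$.

**Proposition 5.1.** For all $q\ge2$ and $m\ge1$,
$$\tfrac1{20}\,q^{-m/(m+1)}\le\delta(q,m)\le2\,q^{-m/(m+1)}.$$

*Proof.* Let $T=q^{-1/(m+1)}$, so that $T^m=1/(qT)=q^{-m/(m+1)}$. Lemma 4.3 gives the upper bound.

Write $\delta=\delta(q,m)$. If $T\ge1/2$, the lower bound follows from $\delta\ge1/q$. So assume that $T<1/2$, which implies $m<q$. We may also assume that $\delta\le T^m/2$.

Take an optimal coin sieve. Since $\mathbb E\,\tau^m=u_m\le\delta$, we have $\tau\le T$ with probability at least $1/2$. Apply the sieve to an infinite sequence of points, and let $J$ be the number removed before the $q$-th kept point. Given $\tau\le T$, the mean of $J$ is $q\tau/(1-\tau)\le2qT$. Hence $\Pr[J\le4qT]\ge1/4$.

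On the other hand, $J=j$ implies failure on the first $q+j$ points, so $\Pr[J=j]\le\delta$. Therefore $1/4\le(4qT+1)\delta\le5qT\delta$. ∎

Thus $\delta(q,m)=O(1/q)$ once $m\ge\log_2q$. The ceiling itself has a much larger threshold.

**Theorem 5.2.** There are absolute constants $c>0$ and $q_0$ such that for every $q\ge q_0$:

1. If $m\ge11q^{1/3}$, then $\delta(q,m)=1/q$.
2. If $m\le cq^{1/3}$, then $\delta(q,m)>1/q$.

### 5.1 The Construction

We use the coin sieve in which $p$ has density $105p^2(1-p)^4$. Let $V_M$ be the number of points that it keeps out of $M$.

**Lemma 5.3.** There are absolute constants $q_0,K$ such that for every $q\ge q_0$:

1. If $M\ge11q^{1/3}$, then $\Pr[V_M\equiv0]\le1/q$.
2. If $M\ge q/2$ and $0\le r\le M$, then $q\Pr[V_M\equiv-r]\le1+K\min\{(q/M)^3,\,r/M\}$.

The first part, with Lemma 3.1, proves Theorem 5.2(1). The second is used in Section 6.2. We give an outline here, and the full proof in Appendix A.

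*Proof Outline.* The sieve removes all $M$ points with probability about $210/M^3$, which accounts for the cube root. For $M<2q$ the only other failing value is $q$, and we bound its probability directly. For $M\ge2q$ we compute the sum in (1) by partial fractions. Its first two terms are negative, and the second outweighs all the rest.

### 5.2 The Lower Bound

We test the sieve on a set of random size, typically of order $mq$. The size distribution is chosen so that every coin with $p\ge1/(2m)$ fails with probability at least $1/q-1/q^2$. Such a coin almost never fails on sizes just below $q$, and these sizes have probability of order $m^{-3}$. The coin must therefore fail more often on the other sizes.

*Proof of Theorem 5.2(2).* Let $q$ be large and $m\le q^{1/3}$, and suppose that $\delta(q,m)\le1/q$. We show that $m=\Omega(q^{1/3})$. By Lemma 3.2, some coin sieve has $u_s\le1/q$ for all $s\ge m$. If $p<1/(2m)$, then $b_m(p)\ge(1-p)^m\ge1/2$. Hence
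$$\Pr[p<1/(2m)]\le2/q.\tag{5}$$

**The test distribution.** Let $H=2Amq$, where $A\ge1$ is an absolute constant chosen below. Let $\Lambda$ be a Gamma variable whose shape is $3$ with probability $1/8$, and $4$ with probability $7/8$. Draw $s$ from the Poisson distribution with mean $H\Lambda$. The probability of $s$ is
$$\kappa(s)=\frac18\binom{s+2}2\frac{H^s}{(1+H)^{s+3}}+\frac78\binom{s+3}3\frac{H^s}{(1+H)^{s+4}}.$$
In particular, $\kappa(s)=\Theta((s+1)^2/H^3)$ for $0\le s\le H$.

**A fixed coin.** Fix $p\ge1/(2m)$ and put $t=pH\ge Aq$. Given $\Lambda$, the number of kept points is Poisson with mean $t\Lambda$. Write $\zeta=t(1-z)$, so that $|\zeta|\ge4A$. By (4), the term of $z$ in (1) is
$$\tfrac18(1+\zeta)^{-3}+\tfrac78(1+\zeta)^{-4}=\tfrac18\zeta^{-3}+\tfrac12\zeta^{-4}+O(|\zeta|^{-5}).$$
Summing with (2) and (3), we obtain absolute constants $c_1,c_2>0$ such that
$$q\sum_s\kappa(s)b_s(p)\ \ge\ 1-\frac{q^2}{64t^3}+c_1\frac{q^4}{t^4}-c_2\frac{q^5}{t^5}.$$
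Choose $A\ge c_2/c_1$. The right side is then at least $1-1/q$.

**Averaging.** Put $v_s=q\,\mathbb E\big[b_s(p)\,\mathbf 1[p\ge1/(2m)]\big]$. The last bound and (5) give
$$\sum_s\kappa(s)v_s\ge1-3/q.$$
We also have three upper bounds:

- For $s<m$, trivially $v_s\le q$. These sizes have total probability $O(m^3/H^3)=O(q^{-3})$.
- For $s\ge m$, we have $v_s\le qu_s\le1$.
- For $q/2\le s<q$, failure means that every point is removed, so $v_s\le qe^{-q/(4m)}\le1/2$. These sizes have total probability $\Omega(q^3/H^3)=\Omega(m^{-3})$.

Consequently $1-3/q\le1+O(q^{-2})-\Omega(m^{-3})$. Thus $m^3=\Omega(q)$, as required. ∎

## 6 Attaining the Ceiling on Every Formula

### 6.1 Using the Empty Repetition

Toda and Ogiwara [TO92] include one unsieved copy of the formula, called the *empty repetition* in [FY25]. This copy succeeds unless $q$ divides $|S|$, so the other repetitions only need to handle that case.

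**Theorem 6.1.** For every $q\ge2$ there is a coin sieve with $u_s\le1/q$ for every positive multiple $s$ of $q$.

*Proof.* For $q=2$ take $p=1/2$. For $q\ge6$ let $p$ have density $6p(1-p)$. Exactly $j$ of $s$ points are then kept with probability $(j+1)(s-j+1)/\binom{s+3}3$. For $s=tq$,
$$\sum_{i=0}^t(iq+1)(s-iq+1)=\frac{q^2t(t^2-1)}6+(s+1)(t+1).$$
It follows that
$$\binom{s+3}3(qu_s-1)=\frac{(q-1)\big(6-s(q-5)\big)}6\le0.$$
For $q\in\{3,4,5\}$ the density $140p^3(1-p)^3$ works, as we verify in Appendix B. ∎

**Corollary 6.2.** Let $0<\epsilon<1$. Suppose that for every $n$ we want random hash functions $h_1,\dots,h_k$ that, on each satisfiable formula, all fail with probability at most $\epsilon$.

1. If their joint distribution is arbitrary, the least possible $k$ is $\lceil\log_q(1/\epsilon)\rceil$ or one more.
2. If they are independent draws from one sieve, the least possible $k$ is $\lceil\ln(1/\epsilon)/\rho_q\rceil$, where $\rho_q=\frac12\ln(2q)+O(q^{-1/2})$.

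*Proof.* In the first case, Lemma 3.1 with $\Gamma=\mathbb Z_q^k$ forces $\epsilon\ge q^{-k}$. The empty repetition and $k-1$ independent draws from Theorem 6.1 achieve $q^{-(k-1)}$. In the second case the requirement is exactly $\delta(q,1)^k\le\epsilon$, and Theorem 4.1 applies. ∎

Fried and Yaron measure the cost of a step by the factor $(q-1)/\ln q$, assuming the ceiling. With independent draws from one sieve, the correct factor is asymptotically twice as large. With the empty repetition, their count of repetitions is achieved up to one copy. In both cases the modulus $2$ remains the cheapest in their cost model.

### 6.2 Correlated Modular Addition

The *modular addition* of [FY25] combines $h_1,\dots,h_l$, using $\lceil\log_2l\rceil$ fresh variables, so that a solution $x$ is counted $w(x)=\sum_ih_i(x)$ times. It makes no copies of the formula. Their summands are independent, and we allow them to be drawn jointly. Every random function $w:U\to\{0,\dots,l\}$ then arises, by taking $h_i(x)=\mathbf 1[w(x)\ge i]$. Failure now means $\sum_{x\in S}w(x)\equiv0$.

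Two summands already avoid the square root. Add the constant $1$ to the coin sieve with uniform $p$. The count on a set of size $s$ is uniform on $\{s,\dots,2s\}$. This range contains no multiple of $q$ if $s<q/2$, and at most $\lfloor s/q\rfloor+1$ multiples otherwise. The failure probability is therefore at most $2/q$. More summands give the ceiling exactly.

**Theorem 6.3.** For every $q\ge2$ and every $n$, there is a modular addition of $l=O(q^{1/3})$ jointly drawn hash functions that fails with probability at most $1/q$ on every satisfiable formula. If $q$ has a divisor $d\ge4$, then $l=O(d)$ also suffices. The implied constants are absolute.

In particular, a constant number of fresh variables serves all powers of two. The second bound uses the following claim, proved in Appendix C.

**Claim 6.4.** For $d\ge4$, the sum of $(1-z)^{-5/2}$ over the $d$-th roots of unity $z\ne1$ is at most $-d^{5/2}/300$.

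*Proof of Theorem 6.3.* Independent uniform weights in $\{0,\dots,q-1\}$ fail with probability exactly $1/q$. This proves the first bound when $q<q_0$, and the second when $q/d<q_0$.

For the first bound, draw $p$ as in Section 5.1 and let $l=\lceil11q^{1/3}\rceil$. Given $p$, take the $w(x)$ independently from $\mathrm{Bin}(l,p)$. The count on $s$ points is distributed as $V_{ls}$, so Lemma 5.3(1) applies.

For the second bound, let $Q=q/d\ge q_0$. We choose an absolute constant $\lambda$ and then an absolute integer $L\ge2$. Draw $p$ as before, and an independent Gamma variable $\Lambda$ of shape $5/2$. Given these, draw independently for every $x$
$$Y_x\sim\mathrm{Bin}(L,p),\qquad B_x\sim\mathrm{Poisson}(\lambda Ld\Lambda/Q),$$
and set
$$w(x)=d(1+Y_x)+(B_x\bmod d)<(L+2)d.$$

Fix $S$ of size $s\ge1$, and put $M=Ls$ and $y=M/Q$. If $y<1/2$, the count lies strictly between $0$ and $q$, and there is no failure. Assume that $y\ge1/2$. Failure requires first that $\sum_{x\in S}B_x\equiv0\pmod d$, and then that
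$$\sum_{x\in S}Y_x\equiv-r\pmod Q,\qquad\text{where }r=s+\frac1d\sum_{x\in S}(B_x\bmod d)\le\frac{2M}L.$$

Let $P_1$ be the probability of the first event. By (1), (2) and (4) with modulus $d$, and by Claim 6.4,
$$dP_1=1+\sum_z\big(1+\lambda dy(1-z)\big)^{-5/2}\le1-\frac{(\lambda y)^{-5/2}}{300}+O\big((\lambda y)^{-7/2}\big).$$
For a large enough $\lambda$ this is at most $1-\gamma y^{-5/2}$ for all $y\ge1/2$, where $\gamma=\lambda^{-5/2}/600$.

The sum of the $Y_x$ is distributed as $V_M$ and is independent of the $B_x$. Given the $B_x$, let $P_2$ be the probability of the second event. Lemma 5.3(2) with modulus $Q$ gives
$$QP_2\le1+K\min\{y^{-3},2/L\}\le1+K(2/L)^{1/6}y^{-5/2}.$$
Choose $L$ so that $K(2/L)^{1/6}\le\gamma$. The failure probability is then at most $(1-\gamma y^{-5/2})(1+\gamma y^{-5/2})/(dQ)\le1/q$. ∎

## 7 Encoding the Sieves

A coin sieve tosses $2^n$ coins. For fixed $q$ it can be approximated by small circuits, using the subsampling idea of [VV86, NN93]. We use the theorem of Ishai, Kushilevitz, Ostrovsky and Sahai [IKOS08] that there are pairwise independent families of functions $\{0,1\}^n\to\{0,1\}^n$ with circuits of $O(n)$ two-input gates.

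**Proposition 7.1.** Fix $q$, a constant $\eta>0$, and a coin sieve with $0<p<1$ almost surely. There is a sieve with circuits of $O(n)$ gates that fails on each nonempty $S$ with probability at most $\max\{u_{|S|},1/q\}+\eta$.

*Proof.* Let $R$ be a large constant power of two. Hash $x$, padded with zeros, pairwise independently to $n+3\log_2R$ bits. Its *level* is the number of leading zeros among the first $n$ bits, and its *tag* consists of the remaining bits. Let $\psi(x)$ be the pair of level and tag. Call $x\in S$ *isolated* if no other point of $S$ has the same value of $\psi$.

If $|S|<4R$, all tags are distinct except with probability $8/R$. Otherwise some level contains $\mu\in[2R,4R)$ points of $S$ in expectation. By Chebyshev's inequality it contains at least $R$ points, except with probability $2/R$. Two of its points share a tag with probability at most $\mu^2/(2R^3)\le8/R$. So except with probability $10/R$, either all points are isolated or at least $R$ are.

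Let $h=g\circ\psi$, where $g$ is drawn from the coin sieve on the range of $\psi$. This range has $O(n)$ elements, so both $\psi$ and a lookup table for $g$ take $O(n)$ gates. If all points are isolated, $h$ fails with probability $u_{|S|}$. If $R$ points are isolated, condition on $p$ and on the other table entries. The failure probability is then at most $\mathbb E_p\max_r\Pr[\mathrm{Bin}(R,p)\equiv r]$. By (1) and dominated convergence, this tends to $1/q$ as $R$ grows. ∎

Linear size is also necessary for fixed $q$. Take $\lfloor n/\lceil\log_2q\rceil\rfloor$ disjoint blocks of $\lceil\log_2q\rceil$ variables, and let $S$ restrict each block to $q$ patterns. A function that ignores a whole block fails on $S$, so a successful one needs $\Omega(n)$ gates. Fried and Yaron ask whether a larger modulus admits substantially smaller sieves. In terms of gates, every fixed modulus, including $2$, has optimal size $\Theta(n)$.

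## 8 Conclusion

Among sieves that only remove solutions and do not inspect the formula, the best failure probability modulo $q$ is $(1+o(1))/\sqrt{2q}$ for large $q$. The gap from the ceiling is caused by formulas with few solutions, and closes at $\Theta(q^{1/3})$ solutions. Inside Toda's reduction, one unsieved copy is enough to remove it.

Two questions remain. Theorem 4.1 does not give the exact optimum for small moduli such as $q=3$. Also, we do not claim that Theorem 6.3 is optimal for prime $q$. The lower bound of Theorem 5.2 does not apply to modular addition, which can treat the copies of a solution jointly. We do not know whether a constant number of summands attains the ceiling for every modulus.

## References

- [BD26] S. Ben Daniel. Constant-probability witness isolation implies NP ⊆ P/poly. arXiv:2609.29302, 2026.
- [DF80] P. Diaconis and D. Freedman. Finite exchangeable sequences. *Annals of Probability* 8, 1980.
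- [DKMW13] H. Dell, V. Kabanets, D. van Melkebeek and O. Watanabe. Is Valiant–Vazirani's isolation probability improvable? *Computational Complexity* 22, 2013.
- [FY25] D. Fried and G. E. Yaron. Algorithmic aspects of Toda's theorem. arXiv:2509.13871.
- [IKOS08] Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai. Cryptography with constant computational overhead. *STOC*, 2008.
- [LS81] K. Lieberherr and E. Specker. Complexity of partial satisfaction. *Journal of the ACM* 28, 1981.
- [NN93] J. Naor and M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM Journal on Computing* 22, 1993.
- [NRS95] A. Naik, K. Regan and D. Sivakumar. On quasilinear-time complexity theory. *Theoretical Computer Science* 148, 1995.
- [Tar93] J. Tarui. Probabilistic polynomials, AC⁰ functions and the polynomial-time hierarchy. *Theoretical Computer Science* 113, 1993.
- [Tho14] M. Thorup. Sample(x)=(a*x<=t) is a distinguisher with probability 1/8. arXiv:1411.4982, 2014.
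- [TO92] S. Toda and M. Ogiwara. Counting classes are at least as hard as the polynomial-time hierarchy. *SIAM Journal on Computing* 21, 1992.
- [Tod91] S. Toda. PP is as hard as the polynomial-time hierarchy. *SIAM Journal on Computing* 20, 1991.
- [VV86] L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47, 1986.

## Appendix A: Proof of Lemma 5.3

Let $a,b$ be positive integers, and let $p$ have density proportional to $p^{a-1}(1-p)^{b-1}$. By the Beta integral, the number $V$ of points kept out of $M$ satisfies
$$\Pr[V=j]=\binom{j+a-1}{a-1}\binom{M-j+b-1}{b-1}\Big/\binom{M+a+b-1}M.$$
Hence $\binom{M+a+b-1}M\mathbb E\,z^V$ is the coefficient of $t^M$ in $(1-zt)^{-a}(1-t)^{-b}$. Expanding at the poles $t=1$ and $t=\bar z$ gives
$$\binom{M+a+b-1}M\mathbb E\,z^V=F_{a,b}(z)+z^MF_{b,a}(\bar z),\tag{6}$$
where
$$F_{a,b}(z)=\sum_{i=0}^{b-1}\binom{a-1+i}i\binom{M+b-1-i}M\frac{(-z)^i}{(1-z)^{a+i}}.$$
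Now take $(a,b)=(3,5)$, and write $\pi(j)=\Pr[V_M=j]$. All $o(1)$ terms are as $q\to\infty$, uniformly in $M$.

**Part 1, for $M<2q$.** The only possible multiples of $q$ are $0$ and $q$. Since $M\ge11q^{1/3}$,
$$\pi(0)=\frac{210}{(M+5)(M+6)(M+7)}<\frac{0.16}q.$$
If $M\ge q$, put $x=q/M\in(1/2,1]$. The function $x^3(1-x)^4$ decreases on this interval, so
$$q\,\pi(q)=105x^3(1-x)^4+o(1)\le\frac{105}{128}+o(1)<0.83.$$
The total is less than $1/q$.

**Part 1, for $M\ge2q$.** By (1), it suffices to show that the sum of (6) over $z$ is negative. Write $D=|1-z|$. For large $q$ we have $MD\ge4q\sin(\pi/q)\ge12$.

The term $i=0$ of $F_{3,5}$ has a negative sum, by (2). By (3), the term $i=1$ sums to
$$-3\binom{M+3}3\sum_z\frac z{(1-z)^4}=-\left(\tfrac12+o(1)\right)M^3\sum_zD^{-4}.$$
For each $z$, the six remaining terms of (6) have total absolute value at most
$$7\binom{M+2}2D^{-5}+15(M+1)D^{-6}+30D^{-7}\le\left(\frac{3.5}{12}+\frac{15}{12^2}+\frac{30}{12^3}+o(1)\right)M^3D^{-4}.$$
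The coefficient is below $0.42$ for large $q$, so the total is negative.

**Part 2.** Here $MD\ge2$, so (6) gives $|\mathbb E\,z^{V_M}|=O((MD)^{-3})$. Applying (1) to $V_M+r$ and using (2) yields
$$q\Pr[V_M\equiv-r]\le1+O((q/M)^3).$$

For the other bound, extend $\pi$ by zero outside $\{0,\dots,M\}$. Its formula gives $|\pi(j+1)-\pi(j)|=O(M^{-2})$ for every integer $j$. Only $O(M/q)$ integers $k$ make $\pi(kq)$ or $\pi(kq-r)$ nonzero. Therefore
$$\Pr[V_M\equiv-r]\le\Pr[V_M\equiv0]+O\left(\frac r{qM}\right).$$
For large $q$ we have $M\ge q/2\ge11q^{1/3}$, so Part 1 bounds the first term by $1/q$. ∎

## Appendix B: The Moduli Three, Four and Five

Apply (6) with $a=b=4$ and $M=s$, where $q$ divides $s$. Then $z^s=1$. Put $\sigma_i=\sum_z(-z)^i(1-z)^{-4-i}$. Equation (1) becomes
$$\frac12\binom{s+7}7(qu_s-1)=\binom{s+3}3\sigma_0+4\binom{s+2}2\sigma_1+10(s+1)\sigma_2+20\sigma_3.$$
The values are as follows.

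| $q$ | $\sigma_0$ | $\sigma_1$ | $\sigma_2$ | $\sigma_3$ |
|---|---|---|---|---|
| $3$ | $-1/9$ | $0$ | $1/27$ | $1/27$ |
| $4$ | $-7/16$ | $-7/32$ | $1/64$ | $17/128$ |
| $5$ | $-4/5$ | $-4/5$ | $-1/5$ | $2/5$ |

Since $\sigma_1\le0$, it suffices to show that
$$10(s+1)\max(\sigma_2,0)+20\sigma_3\le\binom{s+3}3|\sigma_0|.$$
The ratio of the left side to the right side decreases in $s$, so we only need to check $s=q$. The three inequalities are $20/9\le20/9$, $55/16\le245/16$ and $8\le224/5$. ∎

## Appendix C: Proof of Claim 6.4

For $z=e^{2i\theta}$ with $0<\theta<\pi$,
$$\mathrm{Re}\,(1-z)^{-5/2}=\frac{\cos\left(\frac52(\frac\pi2-\theta)\right)}{(2\sin\theta)^{5/2}}.$$
For $d=4$ the sum is $2^{-1/4}\cos(5\pi/8)+2^{-5/2}<-0.14<-4^{5/2}/300$.

Let $d\ge5$. At $\theta=\pi/d$ and $\theta=\pi-\pi/d$ the cosine is at most $-1/\sqrt2$. These two terms contribute at most
$$-\sqrt2\,(d/2\pi)^{5/2}<-0.0142\,d^{5/2}.$$
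Each of the other $d-3$ terms is positive only if $|\theta-\pi/2|<\pi/5$. It is then at most $(2\cos(\pi/5))^{-5/2}<0.301$. Since $(d-3)/d^{5/2}$ is largest at $d=5$, these terms contribute at most $0.0108\,d^{5/2}$. The total is below $-d^{5/2}/300$. ∎
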